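\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Stochastic Service Curve Analysis with Store-and-Forward Packets: The Downstream Node Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flow crosses $h\ge2$ store-and-forward nodes of constant capacity. Its packet lengths are i.i.d.\ with finite mean, independent of the sending times, and the same at every node. The time at which a packet reaches node $h$ then depends on its own length. What stochastic service curve does this node provide at all times, and how much worse can the upstream nodes make it? Let $z(x)$ be the ratio of the traffic carried in packets longer than $x$ to the remaining traffic. Without cross traffic, we prove the bounding function $1-e^{-wz(x)}$, where $w$ is explicit in the capacities. If node $h$ is a slowest node, this is the exact worst case for given $x$ and $z(x)$. The largest possible $w$ grows as $h/\ln h$. If the lengths have a non-increasing density beyond $x$, however, $w$ can be replaced by $3$, and by no smaller universal constant. For exponential, Pareto and related lengths, the worst case over all such paths is found asymptotically. With FIFO or preemptive priority cross traffic that is independent of the lengths, the best factor for general length distributions is exactly $h$.
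\end{abstract}

\section{Introduction}

Network calculus analyzes a network by describing each node with a service curve and then combining these descriptions \cite{Chang00,NetCal}. In stochastic network calculus (SNC), the curve comes with a bounding function, which limits the probability that the output falls behind the curve by a given amount \cite{SNetCal}. The bound is required at every time, and not only in steady state.

Even a node of constant capacity falls behind, because a packet counts as served only when it is complete. Jiang \cite{Jiang13} asked for the bounding function of such a node, proposed the complementary cumulative distribution function (CCDF) of the packet length, and left the network case open. The packetizer model in \cite{LBC12} uses the integrated CCDF instead, and relies on a renewal process in equilibrium.

In both models, the bounding function does not depend on where the node is in the network. This paper asks whether it should. Upstream nodes change neither the lengths of the packets nor their order, but they delay long packets more than short ones. Can they thereby make it likely that a long packet is in transmission at a chosen instant? If so, by how much, and does the effect grow with the length of the path?

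We answer these questions for i.i.d.\ lengths with finite mean that are independent of the sending times. Let $z(x)$ be the ratio of the traffic in packets longer than $x$ to that in the other packets. (i) Without cross traffic, node $h$ has the bounding function $1-e^{-wz(x)}$, with $w$ determined by the capacities. For given $x$ and $z(x)$, this is exact whenever node $h$ is a slowest node. The maximum of $w$ over the capacities solves $w^h=(1+w)^{h-1}$. It is the golden ratio for $h=2$ and grows as $h/\ln h$. (ii) Without cross traffic, a path can produce a large amplification only for a narrow range of lengths. Consequently, if the length density is non-increasing beyond $x$, the best constant valid for all paths is $3$. When the logarithm of the length has an eventually log-concave density, we find the exact tail asymptotics of the worst case over all paths. (iii) With FIFO or preemptive priority cross traffic that is independent of the lengths, the factor in (i) becomes $h$, and this is again best possible.

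Sec.~\ref{s:model} and Sec.~\ref{s:basics} give the model and the SNC background, and Sec.~\ref{s:diff} explains the difficulties. Sec.~\ref{s:single} treats the single flow case and Sec.~\ref{s:cross} the case with cross traffic. Examples, related work and conclusions follow in Sec.~\ref{s:ex}--\ref{s:con}.

\section{The System Model and Notation}\label{s:model}

Time is continuous. The \emph{traversing flow} visits nodes $1,\dots,h$ in this order, where $h\ge2$. Node $i$ is work-conserving, has constant capacity $C_i$ and an unlimited buffer, and is initially empty. It serves the flow in first in first out (FIFO) order. A packet reaches the next node at the moment its last bit is sent. There is no other traffic, except in Sec.~\ref{s:cross}.

We choose the time unit so that $C_h=1$, and write
\[
\tau_i=1/C_i,\qquad \sigma_i=\tau_1+\dots+\tau_{i-1},\qquad \sigma=\sigma_h .
\]

Packet $k$ is sent into node 1 at time $a_k$, where $0\le a_1\le a_2\le\cdots$ and $a_k\to\infty$. Its length is $l_k>0$. \emph{The lengths are i.i.d.\ with finite mean and are independent of the sending times.} The sending times are otherwise arbitrary. In all proofs we condition on them, so they may be taken as deterministic. When an example specifies finitely many packets, the others are sent after the time of observation.

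Let $L$ denote a generic length, with distribution $F$, CCDF $\bar F$ and mean $\mu$. Define
\[
m(x)=E[L;L\le x],\qquad z(x)=\frac{E[L;L>x]}{m(x)},
\]
with $z(x)=\infty$ if $m(x)=0$. The equilibrium CCDF is $\bar F_e(x)=\mu^{-1}\int_x^\infty\bar F(\ell)\,d\ell$.

Finally, $A(t)$ and $A^*(t)$ are the total lengths of the traversing packets that have reached and left node $h$ in $[0,t]$. We let $\Delta(t)$ be the number of bits that node $h$ has sent, by time $t$, of a traversing packet that is still incomplete. If there is no such packet, $\Delta(t)=0$.

\section{Stochastic Network Calculus Basics}\label{s:basics}

Write $A\otimes\beta(t)=\inf_{0\le s\le t}\{A(s)+\beta(t-s)\}$. We use the same models as \cite{Jiang13,SNetCal}.

\begin{definition}
A node provides a stochastic service curve (SSC) $\beta$ with bounding function $\bar G$ if, for all $t,x\ge0$,
\[
P\{A\otimes\beta(t)-A^*(t)>x\}\le\bar G(x).
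\]
\end{definition}

\begin{definition}
An arrival process $A^c$ has a virtual backlog centric (v.b.c.) stochastic arrival curve $r^ct$ with bounding function $\bar F^c$ if $P\{Q(t)>x\}\le\bar F^c(x)$ for all $t,x\ge0$, where
\[
Q(t)=\sup_{0\le s\le t}\{A^c(t)-A^c(s)-r^c(t-s)\}.
\]
\end{definition}

A work-conserving node of unit capacity with total input $A$, $A(0)=0$, has sent $\inf_{0\le s\le t}\{A(s)+t-s\}$ bits by time $t$ \cite{NetCal}. Hence, without cross traffic and for $\beta(t)=t$,
\begin{equation}\label{e:def}
A\otimes\beta(t)-A^*(t)=\Delta(t).
\end{equation}
A bounding function for the full-rate SSC is therefore the same thing as a bound on $P\{\Delta(t)>x\}$ that holds for all $t$.

\section{The Difficulties}\label{s:diff}

\subsection{A Pitfall}

It is tempting to establish a bounding function at the first node and to reuse it downstream. This can fail.

Let the lengths be $1$ or $2$ with equal probability, and take $x=1$. At a node of unit capacity, more than one bit of an incomplete packet has been sent at time $t$ exactly when a packet of length $2$ started in $(t-2,t-1)$. At most one packet starts in this interval. At a first node, the start time of a packet is independent of its length, so the probability is at most $\bar F(1)=1/2$.

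Now put a node of capacity $2$ in front, send two packets at time $0$, and take $t=2.75$. Table~\ref{tb} shows that $P\{\Delta(t)>1\}=3/4$. This exceeds $\bar F(1)=1/2$, $\bar F_e(1)=1/3$, and even the length-biased tail $E[L;L>1]/\mu=2/3$.

\begin{table}[htb]
\centering
\caption{A counterexample at the second node}\label{tb}
\begin{tabular}{|l|c|c|c|c|}\hline
$(l_1,l_2)$ & $(1,1)$ & $(1,2)$ & $(2,1)$ & $(2,2)$\\ \hline\hline
packet in service & none & 2 & 1 & 1\\ \hline
its start time & -- & 1.5 & 1 & 1\\ \hline
$\Delta(2.75)$ & 0 & 1.25 & 1.75 & 1.75\\ \hline
\end{tabular}
\end{table}

\subsection{Difficulty in Using the Independence at the Source}

The packet in service has a random index, so its length need not have distribution $F$. This is the inspection paradox. Renewal theory controls it by using the independence between a lifetime and the time at which it begins \cite{Lorden,ChangJ}. Downstream, that independence is lost. While a long packet is being stored and forwarded, the short packets before it run ahead and clear the way. A long packet may thus occupy node $h$ at the same instant from many different positions in the flow. We have to determine how many.

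\section{Stochastic Service Curves: The Single Flow Case}\label{s:single}

\subsection{Test Packets}

Fix $t$ and $x>0$. For $\ell>x$, let $I(\ell)$ be the set of indices $k$ with the following property: if $l_k$ is replaced by $\ell$, then by time $t$ node $h$ has sent more than $x$ but fewer than $\ell$ bits of packet $k$. This set is finite, and whether it contains $k$ depends only on $\ell$ and $l_1,\dots,l_{k-1}$. Let $I^\circ(\ell)$ be $I(\ell)$ without its largest element, and put
\[
W(\ell)=\sum_{k\in I^\circ(\ell)}l_k .
\]
The next lemma reduces the problem to a sample path bound on $W$.

\begin{lemma}\label{l:prob}
Let $0<y\le x$ and $m(y)>0$. Suppose that, for a constant $Z$, every sample path satisfies
\[
\int_{(x,\infty)}(W(\ell)+y)\,dF(\ell)\le Z .
\]
Then $P\{\Delta(t)>x\}\le1-e^{-Z/m(y)}$.
\end{lemma}

\begin{proof}
Let $n$ packets be sent by time $t$. The event $\{\Delta(t)>x\}$ is the union of $E_k=\{l_k>x,\ k\in I(l_k)\}$, $k\le n$. Given $l_1,\dots,l_{k-1}$, the event $E_k$ has probability
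\[
q_k=\int_{(x,\infty)}1\{k\in I(\ell)\}\,dF(\ell).
\]
Put $u_k=l_k1\{l_k\le y\}$. Exchanging sum and integral gives $\sum_kq_ku_k\le Z$. Since $u_k=0$ on $E_k$,
\[
X_k:=1_{E_k^c}\,e^{q_ku_k/m(y)}\ge 1_{E_k^c}+q_ku_k/m(y).
\]
The right side has conditional mean $1-q_k+q_k=1$. Therefore
\[
1\le E[X_1\cdots X_n]\le e^{Z/m(y)}P\{\Delta(t)\le x\}. \qedhere
\]
\end{proof}

Let $T_k(\ell)$ be the time at which packet $k$ starts at node $h$ when $l_k$ is replaced by $\ell\ge0$. Then
\[
I(\ell)=\{k:\ t-\ell<T_k(\ell)<t-x\}.
\]
The departure times obey $d_k^i=\max\{d_k^{i-1},d_{k-1}^i\}+l_k\tau_i$, with $d_k^0=a_k$ and $d_0^i=-\infty$. Iterating this gives the usual longest path formula (see, e.g., \cite{GW}), which we write as follows. A \emph{route} for packet $k$ consists of an index $j\le k$ and nodes $1=i_{j-1}\le i_j\le\dots\le i_{k-1}\le h$. We call $i_{k-1}$ its \emph{last node}. Its weight is
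\begin{equation}\label{e:route}
a_j+\sum_{n=j}^{k-1}l_n(\sigma_{i_n}-\sigma_{i_{n-1}}+\tau_{i_n})+\ell(\sigma-\sigma_{i_{k-1}}),
\end{equation}
and $T_k(\ell)$ is the largest weight of a route. In particular, $T_k$ is convex and piecewise linear, with slopes in $[0,\sigma]$.

Suppose an optimal route for $T_k(\ell)$ has last node $i$. For $n>k$ and $\nu\ge i$, extending it by $i_k=\dots=i_{n-1}=\nu$ shows that
\begin{equation}\label{e:ext}
T_n(\ell)-T_k(\ell)\ge(l_k+\dots+l_{n-1})\tau_\nu-\ell(\sigma_\nu-\sigma_i).
\end{equation}
With $\nu=i$, we see that $T_k(\ell)$ increases strictly in $k$. Thus $I(\ell)$ consists of consecutive integers.

Only some nodes can occur on optimal routes. Let $\hat\tau$ be the least concave function on $[0,\sigma]$ with $\hat\tau(\sigma_i)\ge\tau_i$ for all $i$. Call $i$ a \emph{contact node} if $\hat\tau(\sigma_i)=\tau_i$. Nodes $1$ and $h$ are contact nodes.

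\begin{lemma}\label{l:hull}
All nodes $i_n$ of an optimal route are contact nodes.
\end{lemma}

\begin{proof}
Suppose some $i_n$ lies strictly between consecutive contact nodes $\nu<\nu'$. Draw one $U$ uniformly from $(\sigma_\nu,\sigma_{\nu'})$. Replace every such $i_n$ by $\nu'$ if $\sigma_{i_n}>U$, and by $\nu$ otherwise. The result is again a route. For each replaced node, the mean of the new $\sigma_{i_n}$ equals its old value, while the mean of the new $\tau_{i_n}$ is $\hat\tau(\sigma_{i_n})>\tau_{i_n}$. By \eqref{e:route}, the mean weight has strictly increased, a contradiction.
\end{proof}

\subsection{Arbitrary Length Distributions}

Define the \emph{amplification factor} of the path as
\begin{equation}\label{e:w}
w=\min_{1\le i\le h}\frac{\max\{1,\tau_i\}+\sigma_i}{\tau_i}\ \ge1 .
\end{equation}

\begin{lemma}\label{l:w}
For every $\ell>x$, we have $W(\ell)+x\le w\ell$.
\end{lemma}

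\begin{proof}
We may assume $W=W(\ell)>0$. Let $k$ and $n$ be the first and last elements of $I(\ell)$, so that $T_n(\ell)-T_k(\ell)<\ell-x$. Let $i$ be the last node of an optimal route for $T_k(\ell)$. By \eqref{e:ext}, $W\tau_i\le\ell-x$, which suffices if $\tau_i\ge1$.

If $\tau_i<1$, then every node $\nu$ satisfies
\[
W\tau_\nu\le\ell-x+\ell\sigma_\nu .
\]
For $\nu\ge i$ this follows from \eqref{e:ext}. For $\nu<i$, Lemma~\ref{l:hull} gives $\hat\tau(\sigma_i)=\tau_i<\hat\tau(\sigma)$, so concavity implies $\tau_\nu\le\tau_i$. Adding $x\tau_\nu$ yields $(W+x)\tau_\nu\le(\max\{1,\tau_\nu\}+\sigma_\nu)\ell$.
\end{proof}

\begin{theorem}\label{t:one}
Consider the system of Sec.~\ref{s:model} without cross traffic.

(i) Node $h$ provides the SSC $\beta(t)=t$ with bounding function $1-e^{-wz(x)}$.

(ii) Suppose $C_i\ge C_h$ for all $i$. For any $x,z>0$, the supremum of $P\{\Delta(t)>x\}$ over $t$, the sending times, and the distributions with $z(x)=z$ equals $1-e^{-wz}$.

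(iii) The maximum of $w$ over all capacities is the root $w_h>1$ of
\[
w_h^{\,h}=(1+w_h)^{h-1},
\]
and $w_h\sim h/\ln h$. It is attained by $C_i=(1+1/w_h)^{h-i}$, a path to which (ii) applies.
\end{theorem}

\begin{proof}
(i) Combine \eqref{e:def}, Lemma~\ref{l:w}, and Lemma~\ref{l:prob} with $y=x$.

(ii) Let $L=M$ with probability $p=zx/(M+zx)$ and $L=x$ otherwise, where $M>x$. Then $z(x)=z$. Fix $\epsilon\in(0,1)$, and send $n=\lfloor(1-\epsilon)wM/x\rfloor$ packets at time $0$. Suppose one of them has length $M$, and let $k$ be the first.

Since all $\tau_\nu\le1$, \eqref{e:w} gives $\tau_\nu\le(1+\sigma_i)/w$ for $\nu\le i$. A route for packet $k$ with last node $i$ therefore has weight at most
\[
(1-\epsilon)M(1+\sigma_i)+x\sigma+M(\sigma-\sigma_i).
\]
Hence $\sigma M\le T_k(M)\le(1+\sigma-\epsilon)M+x\sigma$. For $t=(1+\sigma-\epsilon/2)M$ and large $M$, this implies $\Delta(t)>x$. The probability that such a $k$ exists is $1-(1-p)^n$, which tends to $1-e^{-(1-\epsilon)wz}$ as $M\to\infty$. Let $\epsilon\to0$.

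(iii) Let $j$ be the first node with $\tau_j\ge1$. For $i<j$ we have $w\tau_i\le1+\sigma_i$, that is, $1+\sigma_{i+1}\le(1+1/w)(1+\sigma_i)$. Consequently,
\[
w\le1+\sigma_j\le(1+1/w)^{h-1},
\]
which is equivalent to $w\le w_h$. The stated capacities satisfy $1+\sigma_i=w_h\tau_i$ for all $i$, so they give $w=w_h$. Finally, $\ln w_h=(h-1)\ln(1+1/w_h)$ implies $w_h\to\infty$ and then $w_h\ln w_h\sim h$.
\end{proof}

{\bf Remark:} If $C_1\le C_h$, then $w=1$. The worst path has a fast first link and capacities that fall geometrically.

\subsection{An Improved Bound for Lengths with a Density}

The construction above is tuned to a single long length $M$. We now show that no path can do the same for a wide range of lengths. For $\ell>0$, let $\theta_k$ be the right derivative of $T_k$ at $\ell$, and let
\[
\kappa_k=\frac{T_k(\ell)-T_k(0)}{\ell}.
\]
By convexity, $0\le\kappa_k\le\theta_k\le\sigma$.

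\begin{lemma}\label{l:step}
For every $k$ and $\ell>0$ there is $c_k\in(0,1]$ such that
\[
T_{k+1}(\ell)-T_k(\ell)\ge c_kl_k,\qquad c_k(\sigma-\kappa_k)\ge\sigma-\theta_k .
\]
\end{lemma}

\begin{proof}
Choose an optimal route of slope $\theta_k$. Its last node $i$ has $\sigma_i=\sigma-\theta_k$. Put $c_k=\min\{\tau_i,1\}$. The first inequality follows from \eqref{e:ext}. The second is immediate if $i=1$ or $\tau_i\ge1$.

Otherwise, put $\zeta=\sigma_i/\tau_i$. Let $n$ be the first index with $i_n=i$, and set $i'=i_{n-1}<i$ and $S=l_n+\dots+l_{k-1}$. As $\hat\tau$ is concave and positive, $s/\hat\tau(s)$ is non-decreasing. By Lemma~\ref{l:hull},
\begin{equation}\label{e:zeta}
\sigma_{i'}/\tau_{i'}\le\zeta\le\sigma .
\end{equation}
Replacing $i_n,\dots,i_{k-1}$ by $i'$ cannot increase the weight. Together with \eqref{e:zeta}, this gives
\[
(\ell-l_n)(\sigma_i-\sigma_{i'})\le S(\tau_i-\tau_{i'})\le S(\sigma_i-\sigma_{i'})/\zeta .
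\]
Thus $S\ge\zeta(\ell-l_n)$, and so $S(1-\tau_i)\ge(\ell-l_n)(\zeta-\sigma_i)$.

Now replace $i_n,\dots,i_{k-1}$ by $h$ instead. The weight of the new route does not depend on the length of packet $k$, so
\begin{align*}
T_k(0)&\ge T_k(\ell)-(\ell-l_n)(\sigma-\sigma_i)+S(1-\tau_i)\\
&\ge T_k(\ell)-(\ell-l_n)(\sigma-\zeta)\\
&\ge T_k(\ell)-\ell(\sigma-\zeta).
\end{align*}
This says $\sigma-\kappa_k\ge\zeta$. Multiplying by $\tau_i=c_k$ completes the proof.
\end{proof}

Think of $W(\ell)/(\ell-x)$ as the amplification for length $\ell$. The following lemma is the key result. It states that the integral of this quantity minus one, over any interval of $\ln\ell$, is at most one, whatever the path.

\begin{lemma}\label{l:budget}
For every sample path and every interval $J\subset(x,\infty)$,
\[
\int_J\frac{W(\ell)}{\ell-x}\,\frac{d\ell}{\ell}\le1+\int_J\frac{d\ell}{\ell}.
\]
\end{lemma}

\begin{proof}
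Let $N$ be the last index with $T_N(0)<t-x$. If there is none, $W=0$. Otherwise $I(\ell)\subset\{1,\dots,N\}$. For $\ell>x$, put
\[
V_k=\frac{t-x-T_k(\ell)}{\ell-x}.
\]
These numbers decrease in $k$, and $k\in I(\ell)$ exactly when $0<V_k<1$. Applying \eqref{e:ext} at length $0$ with $\nu=h$, we get for $k<N$
\begin{equation}\label{e:suffix}
\sum_{j=k}^{N-1}l_j\le t-x-T_k(0)=\kappa_k\ell+(\ell-x)V_k .
\end{equation}
Define
\[
R(v)=\sum_{k<N}l_k1\{V_k\le v\},\quad
K(\ell)=\int_0^1\frac{R(v)\,dv}{(\sigma+v)\ell}.
\]
Using \eqref{e:suffix} for the first $k$ counted in $R(v)$ shows that the integrand lies in $[0,1]$. Hence $0\le K\le1$.

First we differentiate $K$. With $\tilde V_k$ denoting $V_k$ clipped to $[0,1]$,
\[
\ell K(\ell)=\sum_{k<N}l_k\ln\frac{\sigma+1}{\sigma+\tilde V_k}.
\]
So $K$ is locally Lipschitz on $(x,\infty)$. For almost every $\ell$, the derivative of $\tilde V_k$ is $-(\theta_k+V_k)/(\ell-x)$ if $k\in I(\ell)$ and zero otherwise. Dropping at most one non-negative term, we obtain
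\begin{equation}\label{e:first}
(\ell-x)(K+\ell K')\ge\sum_{k\in I^\circ(\ell)}l_k\frac{\theta_k+V_k}{\sigma+V_k}.
\end{equation}

Next we bound $1-K$. For $k\in I^\circ(\ell)$, consider the interval
\[
V_k-\frac{c_kl_k}{\ell-x}<v<V_k .
\]
By Lemma~\ref{l:step}, it lies in $(V_{k+1},V_k)\subset(0,1)$, so these intervals are disjoint. On it, $R(v)=l_{k+1}+\dots+l_{N-1}$. From \eqref{e:suffix} and $c_k\le1$,
\[
R(v)\le\kappa_k\ell+(\ell-x)V_k-l_k\le(\kappa_k+v)\ell ,
\]
and therefore
\[
1-\frac{R(v)}{(\sigma+v)\ell}\ge\frac{\sigma-\kappa_k}{\sigma+V_k}.
\]
Integrating over these intervals and using the second inequality of Lemma~\ref{l:step} gives
\begin{equation}\label{e:second}
(\ell-x)(1-K)\ge\sum_{k\in I^\circ(\ell)}l_k\frac{\sigma-\theta_k}{\sigma+V_k}.
\end{equation}

The sum of \eqref{e:first} and \eqref{e:second} is
\[
W(\ell)\le(\ell-x)\,(1+\ell K'(\ell))\quad\text{a.e.}
\]
Divide by $\ell(\ell-x)$ and integrate. Since $0\le K\le1$, the claim follows for compact $J$, and then for all $J$ by monotone convergence.
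\end{proof}

For a given $F$, let $\bar G_\infty(x)$ be the supremum of $P\{\Delta(t)>x\}$ over $h$, the capacities, the sending times and $t$, without cross traffic. By \eqref{e:def}, it is the smallest bounding function for the full-rate SSC that is valid on every path. If $F$ has a density $f$ on $(x,\infty)$, define
\begin{align*}
g_x(\ell)&=\ell(\ell-x)f(\ell),\\
\Phi(x)&=\int_x^\infty\bar F(\ell)\,d\ell+\sup_{\ell>x}g_x(\ell).
\end{align*}
We call $g_x$ \emph{unimodal} if each set $\{\ell>x:g_x(\ell)>c\}$ is an interval.

\begin{theorem}\label{t:two}
Suppose $F$ has a density $f$ on $(x,\infty)$.

(i) If $g_x$ is unimodal, then for any $y\le x$ with $m(y)>0$,
\[
\bar G_\infty(x)\le1-\exp\Big(-\frac{\Phi(x)+y\bar F(x)}{m(y)}\Big).
\]

(ii) If $f$ is non-increasing on $(x,\infty)$, then
\[
\bar G_\infty(x)\le1-e^{-3z(x)} .
\]
No constant smaller than $3$ is valid for all such distributions.
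\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{l:budget} to $J=\{g_x>c\}$ and integrate over $0<c<\sup g_x$. The result is
\begin{equation}\label{e:layer}
\int_x^\infty Wf\,d\ell\le\sup g_x+\int_x^\infty(\ell-x)f\,d\ell .
\end{equation}
The right side is $\Phi(x)$, and Lemma~\ref{l:prob} applies.

(ii) The derivation of \eqref{e:layer} also applies to the function $f=1_{(x,M)}$. Here $g_x$ is unimodal, with supremum $M(M-x)=\int_x^M(2\ell-x)\,d\ell$. So in this case
\[
\int_x^\infty Wf\,d\ell\le\int_x^\infty(3\ell-2x)f\,d\ell .
\]
Every non-increasing density is, almost everywhere, a mixture of such indicators, and hence satisfies the same inequality. Lemma~\ref{l:prob} with $y=x$ and $Z=3E[L;L>x]$ gives the bound. The optimality of $3$ is proved in the Appendix.
\end{proof}

For many distributions the bound in (i) is asymptotically exact. The proof is in the Appendix.

\begin{theorem}\label{t:three}
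Suppose that, for all large lengths, $F$ has a positive density $f$ for which $u\mapsto\ln f(e^u)$ is concave. Then, as $x\to\infty$,
\[
\bar G_\infty(x)\sim\bar F_e(x)+\frac1\mu\max_{\ell>x}\ell(\ell-x)f(\ell).
\]
\end{theorem}

The hypothesis covers the gamma, Weibull, lognormal and finite-mean Pareto distributions. The first term is the classical inspection paradox. The second is what must be added to cover all paths and all times.

\section{Stochastic Service Curves: The Case with Cross Traffic}\label{s:cross}

Now let each node also serve a \emph{crossing flow}, fluid or packetized, which uses that node only and whose cumulative arrivals are zero at time $0$. Each node either serves the two flows in FIFO order, with a fixed rule for ties, or gives preemptive-resume priority to the crossing flow. We assume that the lengths $l_k$ are independent of the sending times and all crossing flows taken together.

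Condition on the sending times and the crossing flows, and define $I(\ell)$ and $W(\ell)$ as at the start of Sec.~\ref{s:single}. Later traversing packets do not affect earlier ones, so Lemma~\ref{l:prob} still holds. The next lemma replaces Lemma~\ref{l:w}.

\begin{lemma}\label{l:cross}
With cross traffic, $W(\ell)+x\le h\ell$ for every $\ell>x$.
\end{lemma}

\begin{proof}
We may assume that $I(\ell)$ has first and last elements $k<n$. Compare two runs of the system. In run 1, $l_k$ is replaced by $\ell$, and we call packet $k$ the test packet. In run 2, $l_n$ is replaced by $\ell$. Packets $1,\dots,k-1$ behave identically in the two runs.

Suppose a packet $j\ge k$ of run 2 reaches some node no earlier than the test packet does in run 1. It has to wait for all the traffic that the test packet waits for, so it starts no earlier. From its start until its completion, the test packet receives all the capacity that the traversing flow could receive in either run. Hence, while the test packet has not left the node, the node has sent in run 2 fewer than $\ell$ bits of packets $j,j+1,\dots$.

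We claim that, while the test packet has not left node $i$, node $i$ has sent in run 2 fewer than $i\ell$ bits of packets $k,k+1,\dots$. For $i=1$, take $j=k$ above. For $i>1$, let $j$ be the first index for which packets $k,\dots,j$ of run 2 contain at least $(i-1)\ell$ bits. (If there is none, the claim is trivial.) By induction, packet $j$ reaches node $i$ no earlier than the test packet. Packets $k,\dots,j-1$ contain fewer than $(i-1)\ell$ bits, and fewer than $\ell$ further bits have been sent. This proves the claim.

At time $t$, the test packet has not left node $h$. In run 2, node $h$ has by then sent packets $k,\dots,n-1$ and more than $x$ bits of packet $n$. Thus $W(\ell)+x<h\ell$.
\end{proof}

\begin{theorem}\label{t:four}
Under the assumptions of this section,
\begin{equation}\label{e:cross}
P\{\Delta(t)>x\mid\text{crossing flows}\}\le1-e^{-hz(x)} .
\end{equation}
For any $h\ge2$ and $x,z>0$, the supremum of $P\{\Delta(t)>x\}$ over $t$ and all such systems with $z(x)=z$ equals $1-e^{-hz}$. This remains true if node $h$ itself carries no cross traffic.
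\end{theorem}

\begin{proof}
Lemmas~\ref{l:prob} and \ref{l:cross} give \eqref{e:cross}.

For the converse, use the two lengths $x$ and $M$ from the proof of Theorem~\ref{t:one}(ii). Let each node $i<h$ have capacity $h$ and a priority crossing flow that arrives at rate $h-1$ until $t_0=(h-1)M$ and then stops. These nodes offer the traversing flow rate $1$ before $t_0$ and rate $h$ afterwards. They are thus unit-capacity nodes whose common clock runs $h$ times faster after $t_0$.

Send $n=\lfloor(1-\epsilon)hM/x\rfloor$ packets at time $0$, and suppose the first one of length $M$ has index $k\le n$. It reaches node $h$ at time $t_0+(k-1)x/h$. The earlier packets have left node $h$ by time $(k+h-2)x$. So packet $k$ starts there between $(h-1)M$ and $(h-\epsilon)M+hx$. For $t=(h-\epsilon/2)M$ and large $M$, this implies $\Delta(t)>x$. Finally, $1-(1-p)^n\to1-e^{-(1-\epsilon)hz}$.
\end{proof}

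Because \eqref{e:cross} is a conditional bound, it allows the independence of the flows to be used, as was sought in \cite{Jiang13}.

\begin{corollary}
Suppose also that the crossing flow at node $h$ has a v.b.c.\ stochastic arrival curve $r^ct$, $r^c<1$, with bounding function $1-F^c$. Then node $h$ provides to the traversing flow the SSC $\beta(t)=(1-r^c)t$ with bounding function
\[
1-\int_{[0,x]}F^c(x-y)\,dH(y),\qquad H(y)=e^{-hz(y)} .
\]
\end{corollary}

\begin{proof}
By time $t$ the node has sent $\inf_s\{A(s)+A^c(s)+t-s\}$ bits, of which at most $A^c(t)$ belong to the crossing flow. Hence
\[
A\otimes\beta(t)-A^*(t)\le Q(t)+\Delta(t).
\]
The function $H$ is a distribution function. Let $Y$ have this distribution and be independent of $Q(t)$. Since $Q(t)$ is determined by the crossing flow, \eqref{e:cross} gives
\[
P\{Q(t)+\Delta(t)\le x\}\ge P\{Q(t)+Y\le x\}.
\]
Conditioning on $Y$ completes the proof.
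\end{proof}

\section{Examples}\label{s:ex}

\subsection{Arbitrary Lengths}

For two nodes with $C_1\ge C_2=1$, \eqref{e:w} reads $w=\min\{C_1,\,1+1/C_1\}$. There is no amplification if the first link is equally fast, and almost none if it is much faster. The worst speed ratio is $(1+\sqrt5)/2$. Table~\ref{tw} lists the worst factors for longer paths.

\begin{table}[htb]
\centering
\caption{Largest amplification factor at node $h$}\label{tw}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$h$ & 2 & 3 & 4 & 5 & 10\\ \hline\hline
single flow & 1.62 & 2.15 & 2.63 & 3.08 & 5.06\\ \hline
with cross traffic & 2 & 3 & 4 & 5 & 10\\ \hline
\end{tabular}
\end{table}

\subsection{Exponential Lengths}

This is the distribution used in the examples of \cite{Jiang13}. At a first node, $\bar F(x)=e^{-x/\mu}$ is a valid bounding function. Indeed, the packet in service at time $t-x$ must have more than $x$ bits left, and its remaining length is memoryless. Downstream, Theorem~\ref{t:three} gives
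\[
\bar G_\infty(x)\sim\frac{x}{e\mu}\,e^{-x/\mu}.
\]
Hence no constant multiple of $\bar F=\bar F_e$ is a bounding function on all paths.

\subsection{Pareto Lengths}

Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>1$. The maximum of $g_x$ is at $\ell=\alpha x/(\alpha-1)$, and Theorem~\ref{t:three} gives
\[
\bar G_\infty(x)\sim\Big(1+\frac{(\alpha-1)^\alpha}{\alpha^{\alpha-1}}\Big)\bar F_e(x).
\]
For $\alpha=2$ the factor is $3/2$. Without cross traffic, the power law $x^{1-\alpha}$ of the packetizer model in \cite{LBC12} therefore holds without any equilibrium assumption, with a constant that does not depend on the path.

\section{Discussion and Related Work}

The question and the models come from \cite{Jiang13}. Theorem~1 of that paper gives the bounding function $\bar F$ for identically distributed lengths. Its proof assigns distribution $F$ to a packet with a random index, and Table~\ref{tb} shows that the statement needs further hypotheses. A bound through the largest packet seen so far is always valid, but it degenerates with time when lengths are unbounded \cite{CS12,Jiang13}.

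The closest network results are \cite{BLC11,LBC12}. They let packets keep their lengths along the path, and they describe packetization by integrated tails. The packetizer bound of \cite{LBC12} is $\rho\bar F_e$ at utilization $\rho$, and holds at all times when the start is suitably randomized. Our results do not conflict with it. In a stationary single-flow system, each packet spends time $(l_k-x)^+$ with $\Delta>x$, so the tail is $\rho\bar F_e$ at any node. The amplification concerns particular instants of a non-stationary system, which the definition of an SSC has to cover when the sending times are arbitrary.

Time-uniform bounds for the inspection paradox go back to Lorden \cite{Lorden} and Chang \cite{ChangJ}. They concern renewal processes, where a lifetime is independent of its start. Tandem queues with repeated service times were studied in \cite{Boxma,Calo,PW}, with a focus on waiting times and delays. To our knowledge, the dependence of the bounding function on the upstream path has not been determined before.

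Several of our tools are standard. The proof of Lemma~\ref{l:prob} is an exponential martingale argument in the spirit of \cite{Freedman}. Lemma~\ref{l:hull} uses threshold rounding, and a similar convex hull reduction is known for shortest paths in a grid with row and column costs \cite{JOI}.

Some cases are not settled here. For a given path, Theorem~\ref{t:one} is proved exact only if node $h$ is a slowest node. Theorem~\ref{t:three} describes the worst path rather than a given one. The lower bound in Theorem~\ref{t:four} uses priority, so FIFO alone might allow a smaller factor.

\section{Conclusion}\label{s:con}

For i.i.d.\ packet lengths that are independent of the sending times, we have shown that the stochastic service curve of a constant capacity node depends on the path in front of it. For general length distributions, the worst amplification at node $h$ is $w_h\sim h/\ln h$ without cross traffic, and $h$ with independent FIFO or preemptive priority cross traffic. Without cross traffic, a non-increasing length density limits it to $3$ on every path. These bounding functions hold at all times and require no stationarity of the sending process.

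\begin{thebibliography}{99}
\bibitem{Boxma} O.~J. Boxma. On a tandem queueing model with identical service times at both counters, I. {\em Adv. Appl. Probab.}, 11(3):616--643, 1979.
\bibitem{BLC11} A.~Burchard, J.~Liebeherr, and F.~Ciucu. On superlinear scaling of network delays. {\em IEEE/ACM Trans. Netw.}, 19(4):1043--1056, 2011.
\bibitem{Calo} S.~B. Calo. Message delays in repeated-service tandem connections. {\em IEEE Trans. Commun.}, 29(5):670--678, 1981.
\bibitem{Chang00} C.-S. Chang. {\em Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{ChangJ} J.~T. Chang. Inequalities for the overshoot. {\em Ann. Appl. Probab.}, 4(4):1223--1233, 1994.
\bibitem{CS12} F.~Ciucu and J.~Schmitt. Perspectives on network calculus: no free lunch, but still good value. In {\em Proc. ACM SIGCOMM}, pages 311--322, 2012.
\bibitem{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. {\em Ann. Probab.}, 1(6):910--925, 1973.
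\bibitem{GW} P.~W. Glynn and W.~Whitt. Departures from many queues in series. {\em Ann. Appl. Probab.}, 1(4):546--572, 1991.
\bibitem{JOI} Japanese Olympiad in Informatics. Sightseeing in Kyoto. Spring Training Camp problem, 2022.
\bibitem{Jiang13} Y.~Jiang. Stochastic service curve and delay bound analysis: A single node case. arXiv:1303.3026, 2013.
\bibitem{SNetCal} Y.~Jiang and Y.~Liu. {\em Stochastic Network Calculus}. Springer, 2008.
\bibitem{NetCal} J.-Y. Le~Boudec and P.~Thiran. {\em Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}. Springer, 2001.
\bibitem{LBC12} J.~Liebeherr, A.~Burchard, and F.~Ciucu. Delay bounds in communication networks with heavy-tailed and self-similar traffic. {\em IEEE Trans. Inf. Theory}, 58(2):1010--1024, 2012. arXiv:0911.3856.
\bibitem{Lorden} G.~Lorden. On excess over the boundary. {\em Ann. Math. Statist.}, 41(2):520--527, 1970.
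\bibitem{PW} M.~Pinedo and R.~W. Wolff. A comparison between tandem queues with dependent and independent service times. {\em Oper. Res.}, 30(3):464--479, 1982.
\end{thebibliography}

\section*{Appendix: Lower Bounds on $\bar G_\infty$}

Both remaining claims follow from one construction. The path consists of many fast links, and the source sends at the rate of node $h$ and finishes with a burst.

\begin{lemma}\label{l:low}
Let $\sigma,\eta>0$ and $x<M\le B$. Put
\[
M'=\frac{x+\sigma M}{1+\sigma},\qquad N=\Big\lceil\frac{(1+\sigma)B}{\mu}\Big\rceil+1 .
\]
Let $\pi$ be the probability that, for all $1\le j<k\le N$,
\begin{equation}\label{e:good}
\sigma l_j+\Big|\sum_{n=j}^{k-1}(l_n-\mu)\Big|\le\eta .
\end{equation}
Then
\begin{multline*}
\bar G_\infty(x)\ge\frac\pi\mu\Big(E[L-x;\,x<L\le B]\\
+\sigma E[L;\,M'<L<M]-(2\eta+\mu)\bar F(x)\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Put $r_k=(N-k)\mu$ and $b_k=\max\{r_k,\sigma M\}$. Send $N$ packets at times $a_k=t-x-b_k$, with $t$ so large that $a_1\ge0$. Take $\tau_i=\tau=\sigma/(h-1)$ for all $i<h$. Packet $k$ reaches node $h$ at time
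\[
\max_{j\le n\le k}\{a_j+\tau(l_j+\dots+l_k)+(h-2)\tau l_n\},
\]
which tends to $\max_{j\le k}\{a_j+\sigma l_j\}$ as $h\to\infty$. Its start time there tends to $s_k=\max\{a_k+\sigma l_k,D_k\}$, where $D_1=-\infty$ and
\[
D_k=\max_{j<k}\{a_j+\sigma l_j+l_j+\dots+l_{k-1}\}.
\]
For each $h$, at most one packet is in service at time $t$. So Fatou's lemma gives
\begin{equation}\label{e:fatou}
\bar G_\infty(x)\ge\sum_{k=1}^NP\{t-l_k<s_k<t-x\}.
\end{equation}

Fix $k$. The event that \eqref{e:good} holds for all $j<k$ has probability at least $\pi$ and is independent of $l_k$. On it, $D_k\le t-x-r_k+\eta$. If $k\ge2$, then also $D_k\ge t-x-r_k-\eta$, as is seen from $j=1$ and $b_1=r_1$. Given $l_k=\ell\le B$, the $k$th event in \eqref{e:fatou} therefore occurs if $r_k>\eta$, $b_k>\sigma\ell$, and either $r_k<\ell-x-\eta$ or $b_k<(1+\sigma)\ell-x$. These conditions hold when $r_k$ belongs to
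\[
\begin{array}{ll}
(\eta,\ \ell-x-\eta) & \text{if } x<\ell\le M',\\
(\eta,\ (1+\sigma)\ell-x) & \text{if } M'<\ell<M,\\
(\sigma\ell+\eta,\ (1+\sigma)\ell-x) & \text{if } M\le\ell\le B.
\end{array}
\]
The $r_k$ include all multiples of $\mu$ in $[0,(1+\sigma)B]$. Hence the number of such $k$ is at least
\[
\frac{\ell-x+\sigma\ell\,1\{M'<\ell<M\}-2\eta}{\mu}-1 .
\]
Integrating with respect to $F$ over $(x,B]$ proves the lemma.
\end{proof}

\begin{proof}[Optimality of $3$ in Theorem~\ref{t:two}]
Fix $x,z,\sigma>0$. Let $L$ be uniform on $(x,M)$ with probability $p$ and equal to $x$ otherwise, with $p$ chosen so that $z(x)=z$. As $M\to\infty$, we have $pM\to2zx$ and $\mu\to(1+z)x$.

Apply Lemma~\ref{l:low} with $B=M$ and $\eta=2(1+\sigma)zM$. For large $M$, \eqref{e:good} holds whenever all $N$ lengths equal $x$. Thus $\pi\ge1-Np$, and $\liminf\pi\ge1-2(1+\sigma)z$. The three terms in the bracket of the lemma tend to
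\[
zx,\qquad zx\,\frac{\sigma(1+2\sigma)}{(1+\sigma)^2},\qquad -8(1+\sigma)z^2x .
\]
If $\bar G_\infty(x)\le1-e^{-cz(x)}$ held for all these distributions, dividing by $z$ and letting $z\to0$ would give
\[
c\ge1+\frac{\sigma(1+2\sigma)}{(1+\sigma)^2}.
\]
The right side tends to $3$ as $\sigma\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:three}]
We must show $\bar G_\infty(x)\sim\Phi(x)/\mu$. Since $\mu<\infty$, the slope of the concave function $\ln f(e^u)$ is eventually at most $-2-\gamma$ for some $\gamma>0$. So $\ell^{2+\gamma}f(\ell)$ is non-increasing on $[x,\infty)$ for large $x$, which we now assume. It follows that, for $b\ge1$,
\begin{equation}\label{e:tail}
E[L;L>bx]\le b^{-\gamma}E[L;L>x].
\end{equation}
The function $\ln g_x(e^u)=u+\ln(e^u-x)+\ln f(e^u)$ is concave, so $g_x$ is unimodal. As $(\ell-x)\ell^{-1-\gamma}$ decreases beyond $(1+1/\gamma)x$, the maximum of $g_x$ is attained at some $M\le(1+1/\gamma)x$.

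The function $\psi(u)=xe^uf(xe^u)$, $u\ge0$, is log-concave and decreases to $0$. Choose $u_0$ with $\psi(u_0)=\psi(0)/e$. Then $\psi(u)\le\psi(0)e^{-u/u_0}$ for $u\ge u_0$, and hence
\[
\bar F(x)=\int_0^\infty\psi\,du\le(e+1)u_0\psi(u_0)\le(e+1)\frac{g_x(xe^{u_0})}{x}.
\]
Consequently,
\begin{equation}\label{e:comp}
x\bar F(x)\le E[L;L>x]\le(e+1)\Phi(x).
\end{equation}

For the upper bound, take $y=\sqrt x$ in Theorem~\ref{t:two}(i). Since $m(y)\to\mu$, \eqref{e:comp} gives $\limsup\mu\bar G_\infty(x)/\Phi(x)\le1$.

For the lower bound, fix $\sigma,\epsilon>0$ and $b\ge1+1/\gamma$. Apply Lemma~\ref{l:low} with the maximizer $M$, $B=bx$ and $\eta=\epsilon x$. Here $N=O(x)$, and by the strong law of large numbers,
\[
\max_{n\le N}|l_1+\dots+l_n-n\mu|=o(x)\quad\text{a.s.}
\]
This also gives $\max_{n\le N}l_n=o(x)$, so $\pi\to1$. Since $f$ is non-increasing,
\begin{align*}
\sigma E[L;M'<L<M]&\ge\sigma M'(M-M')f(M)\\
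&\ge\Big(\frac{\sigma}{1+\sigma}\Big)^2g_x(M).
\end{align*}
With \eqref{e:tail} and \eqref{e:comp}, we obtain
\[
\liminf_{x\to\infty}\frac{\mu\bar G_\infty(x)}{\Phi(x)}\ge\Big(\frac{\sigma}{1+\sigma}\Big)^2-(e+1)(b^{-\gamma}+2\epsilon).
\]
Letting $\sigma,b\to\infty$ and $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
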